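# BLIND UNIVERSAL DENOISING OF NON-I.I.D. BINARY AND TERNARY MARKOV IMAGES UNDER SYMMETRIC NOISE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Ordentlich, Seroussi, Verdú, Weinberger and Weissman [1] extended the discrete universal denoiser (DUDE) of [2] to images. Their scheme needs no model of the clean image, but it must be given the channel. For a binary symmetric channel of unknown parameter $\delta$, they suggest reading $\delta$ off the most skewed context of the noisy image. No such procedure can work for all sources: Gemelos, Sigurjónsson and Weissman [3] showed that an i.i.d. image already defeats every denoiser, and they therefore replaced optimality by a minimax criterion.

We show that, among binary Markov images, *the i.i.d. images are the only obstruction*. A single denoiser, given neither the source nor the noise level, attains the optimal known-channel performance for every other stationary ergodic Markov random field on two or three symbols, over every invertible symmetric channel with error probability below that of pure noise. The range of the field is unknown and hard constraints are allowed. No mixing, rank or genericity condition is imposed. The noise level is recovered at the parametric rate up to a logarithm, in nearly linear time. The underlying fact is that such a field is never Markov again, of any range, once symmetric noise has been added.

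We also locate the limits of this phenomenon. It fails on every alphabet of four or more symbols, although a separation condition, satisfied by the usual pairwise image models, restores it. For the class of fields that we treat, which is defined by the single-pixel Markov property, it also fails for binary channels with two unknown error probabilities.

The closest earlier results identify the noise in more restricted models. Frigessi and Piccioni [4] treat the planar nearest-neighbor Ising model. Hidden Markov chains are identifiable, with much more general noise, when the transition matrix has full rank [5, 6]. Those proofs use three observations that are independent given one hidden symbol, a device that we borrow. Consistency of maximum likelihood for partially observed Gibbs fields [7], and the guarantees of [8] for i.i.d. signals, take identifiability as a hypothesis. Other approaches use several noisy copies [9] or iterative neural estimation of the channel [10].

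Section 2 fixes notation, Section 3 defines the denoiser, and Section 4 states the results. Identifiability is proved in Section 5, the performance guarantees in Section 6, and the impossibility results in Section 7. Section 8 lists what remains open.

## 2. PROBLEM SETTING AND NOTATION

The clean image $\mathbf X=\{X_i\}_{i\in\mathbb Z^2}$ is a stationary field over an alphabet $\mathcal A$ of size $M\ge2$. The noisy image $\mathbf Z$ is its output through a memoryless channel $\mathbf\Pi$. For real $\sigma$, define the $M\times M$ matrix

$$T_\sigma(a,b)=\sigma\,1\{a=b\}+(1-\sigma)/M .$$

Its rows sum to one, and $T_\sigma T_{\sigma'}=T_{\sigma\sigma'}$. A *symmetric channel* is $\mathbf\Pi=T_\rho$ with $0<\rho\le1$. Its error probability is $\delta=(1-\rho)(1-1/M)$. We write $PT$ for the result of applying a matrix $T$ at every pixel of the finite-dimensional marginals of $P$. Thus $P_{\mathbf Z}=P_{\mathbf X}T_\rho$ and $P_{\mathbf X}=P_{\mathbf Z}T_{1/\rho}$. In particular, $\mathbf Z$ is i.i.d. if and only if $\mathbf X$ is.

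As in [1], let $\mathcal B_r=\{i:\|i\|_2\le r\}$ and $\mathcal S_r=\mathcal B_r\setminus\{0\}$. A *radius* is a number of the form $\|i\|_2$. A *pattern* $\xi$ is an element of $\mathcal A^W$ with $W$ finite, and $\xi(W')$ is its restriction to $W'$. A pattern of probability zero is *forbidden*, and a field with no forbidden pattern is *positive*.

A finite set $N\not\ni0$ is a *context* of $\mathbf X$ if the conditional law of $X_0$ given all other pixels is almost surely a function $p(\cdot\mid X(N))$ of $X(N)$. Every Markov random field of finite range, positive or not, has a finite context.

A field is *separating* if it is positive and there is $u\ne0$ with the following properties. The set $\mathcal S_r$ with $r=\|u\|_2$ is a context. Moreover, for each $v\in\{u,-u\}$, some pattern $\eta$ on $\mathcal S_r\setminus\{v\}$ makes the $M$ laws $p(\cdot\mid\eta,x_v=a)$, $a\in\mathcal A$, distinct. They need not be linearly independent. For example, a Gibbs field with finite-range, translation-invariant pair potentials is separating if one of its longest bonds carries a nonzero multiple of a potential $\phi$ with $\phi(a,a)=0<\phi(a,b)$ for $a\ne b$. This includes the Potts, total variation and quadratic potentials.

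**Definition.** A stationary field is *admissible* if it is not i.i.d. and at least one of the following holds:

- $M\le3$ and it has a finite context;
- $M=2$ and it has a forbidden pattern;
- it is separating.

A denoiser observes $\mathbf Z$ on an $m\times n$ rectangle $V$. We put $\nu=mn$, and all limits are taken as $\min\{m,n\}\to\infty$. Given a loss function $\Lambda:\mathcal A^2\to[0,\infty)$, the normalized loss is $L_{m\times n}=\nu^{-1}\sum_{i\in V}\Lambda(X_i,\hat X_i)$. As in [1], $\mathbb D(P_{\mathbf X},\mathbf\Pi)$ is the infimum of $E L_{m\times n}$ over all sizes and all denoisers, including those designed for the true source and channel.

## 3. DESCRIPTION OF THE DENOISER

Set

$$R=(\ln\min\{m,n\})^{1/3},\qquad I=\{i:i+\mathcal B_R\subseteq V\},\qquad \tau=\frac{\ln\nu}{\sqrt\nu},\qquad \tau_\ell=e^{\ell^3}\tau .$$

Then $|I|/\nu\to1$, and $K^{|\mathcal B_R|}=\nu^{o(1)}$ for every constant $K\ge1$. For a pattern $\xi$ on $W\subseteq\mathcal B_R$ and a candidate value $t$ of $1/\rho$, let

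$$\hat p_t(\xi)=\frac1{|I|}\sum_{i\in I}\ \prod_{j\in W}T_t(Z_{i+j},\xi_j). \tag{1}$$

These numbers estimate the clean pattern frequencies. They may be negative, but they sum to one and are consistent under marginalization.

Let $r\le R$ be a radius, and let $t$ belong to the grid $\{1+k/\sqrt\nu: k=0,1,\dots,\lfloor R\sqrt\nu\rfloor\}$. The pair $(r,t)$ *passes* if it satisfies (T1) and at least one of (T2) and (T3).

**(T1)** For every radius $\ell\le R$ and every pattern $\xi$ on $\mathcal B_\ell$, we have $\hat p_t(\xi)\ge-\tau_\ell$.

**(T2)** For every radius $\ell\in[r,R]$ and every pattern $\xi$ on $\mathcal B_\ell$,

$$\big|\hat p_t(\xi)\,\hat p_t(\xi(\mathcal S_r))-\hat p_t(\xi(\mathcal B_r))\,\hat p_t(\xi(\mathcal S_\ell))\big|\le\tau_\ell .$$

**(T3)** $M=2$, and $\hat p_t(\xi)\le\tau_r$ for some pattern $\xi$ on $\mathcal B_r$.

Condition (T1) is an approximate form of the feasibility test of [3]. The other two test for a finite context and for a forbidden pattern.

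Let $\hat r$ be the *smallest* radius that passes with some $t$, and let $\hat t$ be the *largest* $t$ that passes with $\hat r$. If no pair passes, put $\hat t=1$. Define $\hat\delta=(1-1/\hat t)(1-1/M)$.

The *blind DUDE* is the denoiser of [1] with neighborhood $\mathcal S_R$ and channel $T_{1/\hat t}$. Explicitly, for $f:\mathcal A^{\mathcal S_R}\times\mathcal A\to\mathcal A$ let

$$\hat L_t(f)=\frac1{|I|}\sum_{i\in I}\sum_{a,b}T_t(Z_i,a)\,T_{1/t}(a,b)\,\Lambda\big(a,f(Z(i+\mathcal S_R),b)\big). \tag{2}$$

Choose $\hat f$ minimizing $\hat L_{\hat t}$, which can be done separately for each argument of $f$. The output is $\hat f(Z(i+\mathcal S_R),Z_i)$ for $i\in I$, and $Z_i$ elsewhere.

All tests use only the counts of patterns on $\mathcal B_R$, and cost $\nu^{1/2+o(1)}$ operations in total. The denoiser therefore makes two passes over the image and uses $\nu^{1+o(1)}$ arithmetic operations.

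## 4. ASYMPTOTIC OPTIMALITY AND ITS LIMITS

The first result says that the noisy image determines the noise level.

**Theorem 1** *Let $\mathbf X$ be admissible. Let $\mathbf X'$ be a stationary field over $\mathcal A$ that has a finite context or, if $M=2$, a forbidden pattern. If $P_{\mathbf X}T_\rho=P_{\mathbf X'}T_{\rho'}$ with $\rho,\rho'\in(0,1]$, then $\rho=\rho'$ and $P_{\mathbf X}=P_{\mathbf X'}$.*

For a rule $f$ as in (2), let $L(f)=|I|^{-1}\sum_{i\in I}\Lambda(X_i,f(Z(i+\mathcal S_R),Z_i))$. Thus $\min_fL(f)$ is the loss of the best sliding-window rule of radius $R$, chosen with the clean image in view.

**Theorem 2** *For every ergodic admissible $\mathbf X$, every symmetric channel and every loss function, the blind DUDE satisfies, with probability one,*

*(a)* $|\hat\delta-\delta|=O(\ln(mn)/\sqrt{mn})$;

*(b)* $L(\hat f)-\min_fL(f)\le(mn)^{-1/2+o(1)}$;

*(c)* $\limsup L_{m\times n}\le\mathbb D(P_{\mathbf X},\mathbf\Pi)$.

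*Moreover, $\lim EL_{m\times n}=\mathbb D(P_{\mathbf X},\mathbf\Pi)$.*

The constants, and the image size from which the bounds apply, depend on the source and the channel. Up to the logarithm, the rate in (a) is the one obtained by counting errors against the clean image.

Call a family of source–channel pairs *blindly denoisable* if one sequence of denoisers, possibly randomized, has $EL_{m\times n}\to\mathbb D$ for every pair in it.

**Theorem 3** *Under Hamming loss, neither of the following families is blindly denoisable.*

*(a) For any $M\ge4$: the positive, ergodic, non-i.i.d. fields with a finite context, over symmetric channels.*

*(b) For $M=2$: the ergodic, non-i.i.d. fields with a finite context, over binary channels whose two error probabilities lie in $(0,1/2)$.*

Hence, for symmetric channels and Hamming loss, the non-i.i.d. ergodic fields with a finite context are blindly denoisable if and only if $M\le3$.

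*Remark:* The estimate proposed in [1] cannot replace $\hat\delta$. Let $\mathbf X$ be binary and positive with a finite context, and let $\epsilon>0$ be its least conditional probability. In every noisy context, each symbol has probability at least $\delta+\epsilon(1-2\delta)$. For any fixed neighborhood, the most skewed context therefore asymptotically overestimates $\delta$, for every such ergodic field.

## 5. IDENTIFIABILITY OF THE NOISE LEVEL

Suppose that a field and a noisy copy of it both have finite contexts. We place a context of each so that the two touch in a single pixel. Their centers are then conditionally independent given the clean value of that pixel, and also given its noisy value. On two or three symbols this is impossible.

Fix a translation-invariant total order $\prec$ on $\mathbb Z^2$, and let $H^-=\{i\prec0\}$ and $H^+=\{i\succ0\}$. A *left hinge* of a field $\mathbf U$ is a site $d\in H^-$ together with an event $A$ that prescribes $\mathbf U$ on a finite, possibly empty, subset of $H^-\setminus\{d\}$, such that:

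- on $A$, the law of $U_d$ given all other pixels is a function $p_{U_0}$ of $U_0$ alone;
- the laws $p_a$, over those $a$ with $P(A,U_0=a)>0$, are not all equal.

The hinge is *sharp* if all $M$ values of $a$ occur and the $p_a$ are distinct. *Right hinges* are defined using $H^+$.

**Lemma 1** *Let $\mathbf U$ be stationary and not i.i.d., with a finite context.*

*(a) It has a left hinge or a right hinge.*

*(b) If it is positive, it has a unique minimal context $N$, this context satisfies $N=-N$, and there are hinges on both sides.*

*(c) If it is separating, then for a suitable order it has sharp hinges on both sides.*

*Proof.* (a) Take a context $N$ that is minimal under inclusion. It is nonempty because $\mathbf U$ is not i.i.d. If $N$ meets $H^+$, let $v=\max N$. By minimality, some pattern on $N\setminus\{v\}$ has two extensions to $N$, both of positive probability, that give different conditional laws. Translating by $-v$ gives a left hinge. If $N$ meets $H^-$, then $v=\min N$ gives a right hinge.

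(b) Consider the sites $j$ at which changing one symbol can change the conditional law of $U_0$. By positivity, they belong to every context and themselves form a context $N$. Let $j\in N$ and $W=\{0,j\}\cup N\cup(j+N)$. For some pattern $\xi$ on $W\setminus\{0,j\}$, the positive matrix $[P(U_0=a,U_j=b,\xi)]_{a,b}$ has two nonproportional columns. It then has two nonproportional rows, so $-j\in N$. Thus $N$ meets both $H^-$ and $H^+$, and the proof of (a) gives both hinges.

(c) Order sites by their inner product with $u$, breaking ties by the perpendicular coordinate. The extreme sites of $\mathcal B_{\|u\|_2}$ are $\pm u$. Translate the two patterns in the definition of a separating field as in (a). ∎

For a distribution $\pi$ on $\mathcal A$ and vectors $\beta_a,\gamma_a$ indexed by its support, write

$$\bar\beta=\sum_a\pi_a\beta_a,\qquad \beta_a^\circ=\beta_a-\bar\beta,\qquad C=\sum_a\pi_a\,\beta_a^\circ(\gamma_a^\circ)^T,$$

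with $\bar\gamma$ and $\gamma^\circ_a$ defined likewise. Mix a point mass at $b$, with weight $\lambda$, and $\pi$, with weight $1-\lambda$. The cross-covariance of $\beta$ and $\gamma$ under this mixture is

$$(1-\lambda)\big[C+\lambda\,\beta_b^\circ(\gamma_b^\circ)^T\big]. \tag{3}$$

**Lemma 2** *Suppose that neither $\beta$ nor $\gamma$ is constant on the support of $\pi$. Suppose also that for each $b$ in the support there is $\lambda_b>0$ with $C+\lambda_b\beta_b^\circ(\gamma_b^\circ)^T=0$. Then the support contains four distinct symbols, two with $\beta_b=\bar\beta$ and two with $\gamma_b=\bar\gamma$.*

*Proof.* Multiplying by $\pi_b/\lambda_b$ and summing gives $(1+\sum_b\pi_b/\lambda_b)C=0$. So $C=0$, and at each $b$ at least one of $\beta_b^\circ$ and $\gamma_b^\circ$ vanishes. A centered function that is not identically zero is nonzero at two or more points. At those points the other function vanishes. ∎

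**Proof of Theorem 1.** It suffices to exclude $\rho\ne\rho'$. In that case one of the two fields, call it $\mathbf Y$, has the law of the other, call it $\mathbf U$, passed through $T_\sigma$ for some $0<\sigma<1$. Realize them jointly in this way. Neither is i.i.d. The field $\mathbf Y$ is positive, so by hypothesis it has a finite context.

First suppose that $\mathbf U$ has a finite context. By Lemma 1, after reversing the order if necessary, $\mathbf U$ has a left hinge $(d,A)$ with laws $p_a$, and $\mathbf Y$ has a right hinge $(c,B)$ with laws $q_b$. If $\mathbf X$ is separating, use Lemma 1(c) to make its hinge sharp.

The probability of $B$ given $\mathbf U$ is bounded below by a positive constant. Hence $P^*=P(\cdot\mid A\cap B)$ is defined, and the law $\pi$ of $U_0$ under $P^*$ has support $\{a:P(A,U_0=a)>0\}$. Let $\gamma_a$ be the law of $Y_c$ given $U_0=a$ under $P^*$. We need two facts.

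*(i) Under $P^*$ and given $U_0=a$, the variables $U_d,Y_0,Y_c$ are independent, with laws $p_a$, $T_\sigma(a,\cdot)$ and $\gamma_a$.*

Indeed, on $A$, the law of $U_d$ given both fields away from $d$ is $p_{U_0}$. The law of $Y_0$ given $\mathbf U$ and the rest of $\mathbf Y$ is $T_\sigma(U_0,\cdot)$.

*(ii) Under $P^*$ and given $(U_d,Y_0)$, the variable $Y_c$ has law $q_{Y_0}$.*

To see this, write $A\cap\{U_d=y\}$ as $\{U(W)=\xi\}$ with $W\subset H^-$, and set

$$g=\prod_{j\in W}T_{1/\sigma}(Y_j,\xi_j),\qquad h=1_B\,1\{Y_0=b\}\,\big(1\{Y_c=y'\}-q_b(y')\big).$$

The mean of $g$, given $\mathbf U$ and the pixels of $\mathbf Y$ outside $H^-$, is $1\{U(W)=\xi\}$. The function $h$ involves no pixel of $H^-$. So $E[1\{U(W)=\xi\}h]=E[gh]$. The latter is zero by the hinge property of $\mathbf Y$, because $g$ does not involve $Y_c$. This proves (ii).

Given $Y_0=b$, the law of $U_0$ under $P^*$ is the mixture in (3), with weight

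$$\lambda_b=\frac{\sigma\pi_b}{\sigma\pi_b+(1-\sigma)/M}<1 .$$

Computing the law of $Y_c$ given $Y_0=b$ from (i) and from (ii), we obtain

$$q_b=\bar\gamma+\lambda_b\gamma_b^\circ, \tag{4}$$

where the last term is zero if $\pi_b=0$. The $q_b$ are not all equal, so $\gamma$ is not constant on the support of $\pi$. Nor is $p$, by the definition of a hinge.

By (ii), $U_d$ and $Y_c$ are independent given $Y_0=b$. By (i), the cross-covariance of their indicator vectors is (3), with $\beta=p$ and $\lambda=\lambda_b$. Lemma 2 therefore applies. It shows that $M\ge4$, that two of the $p_a$ coincide, and, by (4), that two of the $q_b$ coincide. So $M\ge4$ and neither hinge is sharp, contrary to the admissibility of $\mathbf X$.

It remains to treat the case where $M=2$ and $\mathbf U$ has a forbidden pattern. Take one with the fewest sites, and translate it so that its last site is $0$. Let $A$ be the event that the rest of the pattern occurs. Then $P(A)>0$, and $U_0$ is almost surely constant on $A$. The proofs of (i), (ii) and (4) apply with $U_d$ omitted. Now $\pi$ is a point mass, so (4) makes the two laws $q_b$ equal. This is again a contradiction. ∎

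## 6. ANALYSIS OF THE DENOISER

We prove Theorem 2. Let $\mathcal C_r$ be the set of stationary laws that have context $\mathcal S_r$ or, if $M=2$, a forbidden pattern on $\mathcal B_r$. Let $r_0$ be the least radius with $P_{\mathbf X}\in\mathcal C_{r_0}$. Put $t_0=1/\rho$, and let $t^*$ be a nearest grid point, so that $|t^*-t_0|\le\nu^{-1/2}$ for large images.

The pair $(\mathbf X,\mathbf Z)$ is ergodic, being a factor of the product of an ergodic field and an i.i.d. field. We use the Dunford–Zygmund theorem [11, Ch. 6]: the averages of a bounded function of an ergodic field over $m\times n$ rectangles converge almost surely to its mean as $\min\{m,n\}\to\infty$. In particular, each $\hat p_t(\xi)$, as a polynomial in $t$, converges coefficientwise to

$$p_t(\xi)=(P_{\mathbf Z}T_t)(\xi)=(P_{\mathbf X}T_{\rho t})(\xi).$$

**Step 1: the pair $(r_0,t^*)$ eventually passes.** Let $D_i$, $i\in I$, be functions of $(\mathbf X,\mathbf Z)$ on $i+\mathcal B_\ell$. Suppose that $|D_i|\le\kappa$, and that $D_i$ has mean zero given both fields outside $i+\mathcal B_\ell$. As in Besag's coding method [12], split $I$ into at most $(2\ell+3)^2$ classes, within each of which these balls are disjoint. In each class the $D_i$ are martingale differences. By Azuma's inequality, their sum exceeds $\kappa\sqrt{8\nu\ln\nu}$ in absolute value with probability at most $2\nu^{-4}$.

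Let $F(\xi)$ be the frequency of $\xi$ in the clean image at the positions $i\in I$. Apply this bound to the summands of $\hat p_{t_0}(\xi)-F(\xi)$, for all patterns on subsets of $\mathcal B_\ell$. If $\mathcal S_{r_0}$ is a context, apply it also to the summands of

$$F(\xi)-p(\xi_0\mid\xi(\mathcal S_{r_0}))\,F(\xi(\mathcal S_\ell)),\qquad \xi\in\mathcal A^{\mathcal B_\ell},\ \ell\ge r_0, \tag{5}$$

where $p$ is defined arbitrarily on forbidden contexts.

There are $\nu^{o(1)}$ sums to control, and $\sum_{m,n}(mn)^{-3}<\infty$. By the Borel–Cantelli lemma, almost surely for all large images, all these averages are bounded in absolute value by

$$e_\ell=K^{|\mathcal B_\ell|}\sqrt{(\ln\nu)/\nu},$$

where $K$ is a constant that we enlarge as needed. For $1\le t\le t_0+1$, both $|\hat p_t(\xi)|$ and $|\partial_t\hat p_t(\xi)|$ are at most $K^{|\mathcal B_\ell|}$. Hence the bound also holds for $\hat p_{t^*}-F$, and for (5) with $\hat p_{t^*}$ in place of $F$.

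Since $K^{|\mathcal B_\ell|}e^{-\ell^3}$ is bounded, $e_\ell/\tau_\ell\to0$ uniformly in $\ell$. Condition (T1) follows from $F\ge0$. If $M=2$ and a pattern on $\mathcal B_{r_0}$ is forbidden, (T3) follows because its frequency is zero. Otherwise $\mathcal S_{r_0}$ is a context. Write $\hat p=\hat p_{t^*}$ and $\alpha=p(\xi_0\mid\xi(\mathcal S_{r_0}))$. The expression in (T2) equals

$$\big[\hat p(\xi)-\alpha\hat p(\xi(\mathcal S_\ell))\big]\hat p(\xi(\mathcal S_{r_0}))-\big[\hat p(\xi(\mathcal B_{r_0}))-\alpha\hat p(\xi(\mathcal S_{r_0}))\big]\hat p(\xi(\mathcal S_\ell)).$$

Both brackets have the form (5), so (T2) holds.

**Step 2: consistency.** By Step 1, eventually $\hat r\le r_0$. Take any sequence of sizes tending to infinity. Pass to a subsequence along which $\hat r=r$ is constant, $1/\hat t\to\rho'\in[0,1]$, and either (T2) always holds or (T3) always holds with the same pattern.

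On a fixed ball the numbers $\hat p_{\hat t}(\xi)$ sum to one and, by (T1), are at least $-o(1)$. Along a further subsequence they converge, on every ball, to the marginals of a probability law $P'$. Since $\hat p_{\hat t}T_{1/\hat t}$ is the empirical distribution of the noisy patterns, $P'T_{\rho'}=P_{\mathbf Z}$.

The field $\mathbf Z$ is not i.i.d., so $\rho'>0$, and $P'=P_{\mathbf Z}T_{1/\rho'}$ is stationary. In the limit, (T3) gives a forbidden pattern on $\mathcal B_r$. Condition (T2) says that the law of the center given $\mathcal S_\ell$ depends only on $\mathcal S_r$, for every $\ell\ge r$. By martingale convergence, $\mathcal S_r$ is then a context. In both cases $P'\in\mathcal C_r$.

Theorem 1 gives $\rho'=\rho$ and $P'=P_{\mathbf X}$, and hence $r=r_0$. We conclude that $\hat t\to t_0$, and that eventually $\hat r=r_0$ and $\hat t\ge t^*$. For part (a), it remains to prove $\hat t-t^*=O(\tau)$.

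**Step 3: the rate when $\mathbf X$ is not positive.** On some ball there is a forbidden pattern $\xi$ that differs in one pixel from a pattern of positive probability. Summing over the patterns $\xi'$ at Hamming distance one from $\xi$, we get

$$\partial_tp_t(\xi)\big|_{t=t_0}=-\frac\rho M\sum_{\xi'}P_{\mathbf X}(\xi')<0 .$$

For large images, $\partial_t\hat p_t(\xi)$ is therefore below a negative constant throughout a neighborhood of $t_0$. Step 1 gives $\hat p_{t^*}(\xi)=O(\tau)$, and (T1) gives $\hat p_{\hat t}(\xi)\ge-O(\tau)$. Hence $\hat t-t^*=O(\tau)$.

**Step 4: the rate when $\mathbf X$ is positive.** By Lemma 1(b), the minimal context contains two sites $\pm u$ of norm $r_0$. If $\mathbf X$ is separating, take the $u$ in that definition. The balls $\mathcal B_{r_0}$ and $2u+\mathcal B_{r_0}$ meet only at $u$. Let $W$ be their union.

Choose a pattern $\eta$ on $W\setminus\{0,u,2u\}$ such that the laws $\beta_a$ of $X_0$ and $\gamma_a$ of $X_{2u}$, given $\eta$ and $X_u=a$, are both nonconstant in $a$. This is possible because the two requirements involve disjoint sets of sites. In the separating case, choose the $\beta_a$ distinct. Let $w=P_{\mathbf X}(\eta)$, and let $\pi$ be the law of $X_u$ given $\eta$. Define

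$$G_b(t)=\big[p_t(\eta,\ x_0=y,\ x_u=b,\ x_{2u}=y')\big]_{y,y'},\qquad \Delta(G)=(\mathbf 1^TG\mathbf 1)\,G-(G\mathbf 1)(\mathbf 1^TG).$$

The map $\Delta$ vanishes on matrices of rank at most one.

We claim that $\Delta(G_b(t))$ has a nonzero derivative at $t_0$ for some $b$. Apply to $P_{\mathbf X}$ a separate matrix $T_{\sigma_j}$ at each $j\in W$. The derivative in question is $\rho$ times the sum of the partial derivatives at the point where all $\sigma_j=1$.

A site $j\ne u$ lies in only one of the two balls. When $\sigma_j$ alone varies, the conditional law at the center of the other ball still factors out. The matrix keeps rank one, so this partial derivative is zero.

When $\sigma_u=\sigma$ alone varies, the matrix is $w\sum_a\pi_aT_\sigma(a,b)\beta_a\gamma_a^T$. By (3), the derivative of $\Delta$ at $\sigma=1$ is

$$-\frac{w^2\pi_b}{M}\big[C+\beta_b^\circ(\gamma_b^\circ)^T\big].$$

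If this vanished for all $b$, Lemma 2 with $\lambda_b=1$ would give $M\ge4$ and two equal laws $\beta_a$. This is excluded by admissibility and the choice of $\eta$, so the claim holds.

Define $\hat G_b(t)$ using $\hat p_t$ in place of $p_t$, and let $t\in\{t^*,\hat t\}$. On any fixed ball, the numbers $\hat p_t(\xi)$ are eventually bounded away from zero. So (T3) fails and (T2) holds. Use (T2) with $\ell=3r_0$, divide by $\hat p_t(\xi(\mathcal S_{r_0}))$, and sum over the pixels outside $W$. Since $2u\notin\mathcal B_{r_0}$, this shows that $\hat G_b(t)$ is within $O(\tau)$ of a matrix of rank one.

Thus $\Delta(\hat G_b(t))=O(\tau)$ at both $t^*$ and $\hat t$. By the claim and the convergence of coefficients, some entry of one of these matrices has a derivative bounded away from zero near $t_0$. The mean value theorem gives $\hat t-t^*=O(\tau)$, which completes the proof of (a).

**Step 5: the loss.** We use the unbiased loss estimate that underlies the DUDE [2]. For fixed $f$, the summands of $\hat L_{t_0}(f)-L(f)$ are bounded by a constant, and the $i$-th has mean zero given $\mathbf X$ and all noisy pixels other than $Z_i$. There are $\exp(\nu^{o(1)})$ rules $f$. Splitting into classes as in Step 1, and using Azuma's inequality, a union bound and the Borel–Cantelli lemma, we obtain almost surely

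$$\max_f|\hat L_{t_0}(f)-L(f)|=O\Big(R^2\sqrt{(M^{|\mathcal B_R|}+\ln\nu)/\nu}\Big)=\nu^{-1/2+o(1)}.$$

By (2), $\max_f|\hat L_{\hat t}(f)-\hat L_{t_0}(f)|=O(|\hat t-t_0|)$. Since $\hat f$ minimizes $\hat L_{\hat t}$, part (b) follows.

Now compare $\hat f$ with the Bayes rule based on a fixed ball $\mathcal B_r$. Part (b), the ergodic theorem and $|I|/\nu\to1$ give

$$\limsup L_{m\times n}\le E\min_aE[\Lambda(X_0,a)\mid Z(\mathcal B_r)].$$

As $r\to\infty$, the right side tends to $E\min_aE[\Lambda(X_0,a)\mid\mathbf Z]$. This is a lower bound on the expected loss of any denoiser at any pixel, so it is at most $\mathbb D$. This proves (c). The loss is bounded and $EL_{m\times n}\ge\mathbb D$ by definition, so Fatou's lemma gives the last assertion. ∎

## 7. COUNTEREXAMPLES

In both examples, the rows of the image are independent copies of a stationary process. The resulting fields are stationary and ergodic.

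**Proof of Theorem 3(a).** Let $\mathcal A=\{1,\dots,M\}$, and let $\mu$ be a positive distribution with $\mu(1)>1/M$. Put $f=1_{\{1\}}-1_{\{2\}}$ and $g=1_{\{3\}}-1_{\{4\}}$. For small $\kappa>0$, the matrix

$$Q(a,b)=\mu(b)+\kappa f(a)g(b)/\mu(a)$$

defines a positive, non-i.i.d. Markov chain with stationary law $\mu$. Use it for the rows of $\mathbf X$.

Expand the probability of a word in powers of $\kappa$. Since $f(a)g(a)=0$ for every $a$, only collections $\mathcal P$ of disjoint adjacent pairs contribute:

$$P(x_1,\dots,x_k)=\sum_{\mathcal P}\ \prod_{(i,i+1)\in\mathcal P}\kappa f(x_i)g(x_{i+1})\prod_{j\text{ unpaired}}\mu(x_j).$$

We have $fT_\rho=\rho f$ and $gT_\rho=\rho g$. The rows of $\mathbf Z$ are therefore chains of the same form, with parameters $(\mu T_\rho,\rho^2\kappa)$. So the source $\mathbf Z$, paired with the noiseless channel, belongs to the family.

A denoiser that is optimal for this pair changes a vanishing fraction of its input. Its expected loss against $\mathbf X$ then tends to $\delta$. For small $\rho$ we have $\delta>1-\mu(1)$, and $1-\mu(1)$ is the loss of the constant output $1$. ∎

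**Proof of Theorem 3(b).** We explain one noisy image both by a linear code and by its dual. The identity we use is that of MacWilliams [13], and the relation between the two weights is that of Kramers–Wannier duality [14].

Let $D=\{0,1,3\}+7\mathbb Z$. Any two translates of $D$ intersect, so together they occupy at most five residues modulo 7. On the cycle $\mathbb Z_{7k}$, with $k$ large, let $h_j$ be the indicator of $\{j,\dots,j+5\}$. For $\varphi\in\mathbb Z_7$, define the binary linear codes

$$\mathcal K'_\varphi=\operatorname{span}\{h_j:j\notin D+\varphi\},\qquad \mathcal K_\varphi=(\mathcal K'_\varphi)^\perp .$$

Fix two phases $\varphi,\psi$ and a site $i$. Each pair of codes has a common parity check through $i$:

- Some $j\in\{i-5,\dots,i\}$ avoids both $D+\varphi$ and $D+\psi$. Then $h_j$ is a check for both $\mathcal K_\varphi$ and $\mathcal K_\psi$.
- Choose $l\in\{0,\dots,6\}$ such that $j=i-5-6l$ lies in both $D+\varphi$ and $D+\psi$. The indicator of $\{j+5,j+6\}+\{0,6,\dots,36\}$ has weight 14 and contains $i$. Its inner product with $h_{j'}$ is odd only for $j'\in\{j,j+42\}$. It is therefore a check for both $\mathcal K'_\varphi$ and $\mathcal K'_\psi$.

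Consequently, in each of the sets $\bigcup_\varphi\mathcal K_\varphi$ and $\bigcup_\varphi\mathcal K'_\varphi$, every bit is determined by the other bits within distance 37.

Let $\theta=1/100$ and $\omega=(1-\theta)/(1+\theta)$. Write $|x|$ for Hamming weight. Let $P_\varphi(x)\propto\omega^{|x|}$ on $\mathcal K_\varphi$, and $P'_\varphi(y)\propto\theta^{|y|}$ on $\mathcal K'_\varphi$. The invertible matrix

$$\Gamma(a,b)=\frac{\omega^{-a}(-1)^{ab}\,\theta^b}{1+\theta},\qquad a,b\in\{0,1\},$$

has row sums one, with $\Gamma(0,1)=\theta/(1+\theta)$ and $\Gamma(1,1)=-\theta/(1-\theta)$. Moreover,

$$(P_\varphi\Gamma)(y)\propto\theta^{|y|}\sum_{x\in\mathcal K_\varphi}(-1)^{x\cdot y}.$$

The sum is a positive constant on $\mathcal K'_\varphi$ and zero elsewhere, so $P_\varphi\Gamma=P'_\varphi$.

Average over $\varphi$, and let $k\to\infty$ along a subsequence on which all marginals converge. Use the two limits as row processes. We obtain fields $\mathbf X,\mathbf X'$ with $P_{\mathbf X}\Gamma=P_{\mathbf X'}$. Local determination passes to the limit, so both have finite contexts. If either were i.i.d., both would be, and local determination would make both constant. This is impossible, since neither row of $\Gamma$ is a point mass.

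Define a channel by $\Pi'(0,1)=\frac12-\frac\theta8$ and $\Pi'(1,1)=\frac34-\frac\theta8$, and let $\mathbf\Pi=\Gamma\mathbf\Pi'$. Then $\Pi(a,1)=\frac12-\frac\theta8+\frac14\Gamma(a,1)$, so

$$0<\Pi(1,1)<\tfrac12<\Pi(0,1)<1 .$$

Thus $\mathbf X'$ and the complemented field $1-\mathbf X$ produce the same noisy law, through channels whose error probabilities all lie in $(0,1/2)$.

Let $\epsilon=P(X'_0=1)$. Under each $P'_\varphi=P_\varphi\Gamma$, two given bits are both 1 with probability at most $\theta^2/(1-\theta)^2$. Every bit lies in a check of weight 14, so

$$\epsilon\le13\theta^2/(1-\theta)^2<\theta/4 .$$

On the other hand, $0\le\epsilon=E\,\Gamma(X_0,1)$ implies $P(X_0=0)\ge(1+\theta)/2$.

A denoiser that is optimal for $\mathbf X'$ has expected loss at most $\epsilon+o(1)$. The expected density of ones in its output is therefore at most $2\epsilon+o(1)$. Against $1-\mathbf X$, its asymptotic loss is at least $(1+\theta)/2-2\epsilon>1/2$, whereas a constant output achieves at most $1/2$. ∎

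## 8. CONCLUSION

For ergodic binary and ternary Markov images that are not i.i.d., the level of a symmetric channel need not be supplied to the DUDE. It can be computed from the counts of the first pass, with no asymptotic loss in performance. Theorem 3 shows that, for fields with a finite context, neither the restriction on the alphabet nor the symmetry of the channel can simply be dropped.

Two questions remain. The fields in Theorem 3(b) have hard constraints, and we do not know whether a pair of positive fields with the same property exists. Also, our bounds are asymptotic for each fixed source. It would be useful to know how large an image is needed, as a function of the range of the source and its distance from independence.

## 9. REFERENCES

[1] E. Ordentlich, G. Seroussi, S. Verdú, M. Weinberger and T. Weissman, "A discrete universal denoiser and its application to binary images," *Proc. IEEE Int. Conf. Image Processing*, 2003.

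[2] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M.J. Weinberger, "Universal discrete denoising: known channel," *IEEE Trans. Inform. Theory*, **51** (2005), pp. 5–28.

[3] G. Gemelos, S. Sigurjónsson and T. Weissman, "Universal minimax discrete denoising under channel uncertainty," *IEEE Trans. Inform. Theory*, **52** (2006); arXiv:cs/0504060.

[4] A. Frigessi and M. Piccioni, "Parameter estimation for two-dimensional Ising fields corrupted by noise," *Stochastic Process. Appl.*, **34** (1990), pp. 297–311.

[5] E. Gassiat, A. Cleynen and S. Robin, "Finite state space non parametric hidden Markov models are in general identifiable," arXiv:1306.4657.

[6] G. Alexandrovich, H. Holzmann and A. Leister, "Nonparametric identification and maximum likelihood estimation for hidden Markov models," arXiv:1404.4210.

[7] F. Comets and B. Gidas, "Parameter estimation for Gibbs distributions from partially observed data," *Ann. Appl. Probab.*, **2** (1992), pp. 142–170.

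[8] M. Frey, J.H. Manton and J. Zhu, "Universal denoising without channel knowledge," arXiv:2607.28948.

[9] J. Nötzel and A. Winter, "Information theoretic principles of universal discrete denoising," arXiv:1705.08394.

[10] H. Ahn and T. Moon, "Iterative channel estimation for discrete denoising under channel uncertainty," arXiv:1902.08921.

[11] U. Krengel, *Ergodic Theorems*, de Gruyter, Berlin, 1985.

[12] J. Besag, "Spatial interaction and the statistical analysis of lattice systems," *J. Roy. Statist. Soc. B*, **36** (1974), pp. 192–236.

[13] F.J. MacWilliams, "A theorem on the distribution of weights in a systematic code," *Bell Syst. Tech. J.*, **42** (1963), pp. 79–94.

[14] H.A. Kramers and G.H. Wannier, "Statistics of the two-dimensional ferromagnet. Part I," *Phys. Rev.*, **60** (1941), pp. 252–262.
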